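# The Price of Selecting the Reference Density in Modified Histogram Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A modified histogram is built from a reference density and a partition. When both are chosen from the data, its $L_1$ error can be kept within a factor three of the best one. We ask what this factor becomes for the Kullback-Leibler divergence, the loss for which the estimate was designed. For a regular class of references the answer is $\alpha/(\alpha-1)$, where $\alpha$ is the supremum of the orders at which all Rényi divergences between references are finite. For Gaussian references this is the largest ratio of variances. Every larger constant is achieved, for all densities at once, by a combinatorial method based on trimmed log-likelihood ratios. Every rule fails to achieve a smaller constant on some fixed density, however slowly the remainder term is allowed to vanish.

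Index Terms **— Modified histogram estimate, Kullback-Leibler divergence, Rényi divergence, oracle inequality, shatter coefficient.**

***AMS Classification*: 62G05, 62G07.**

## 1 Introduction

The Kullback-Leibler divergence $D(f\|q)=\int f\log(f/q)$ is sensitive to regions in which no observation falls. The modified histograms of Barron [2] and Barron, Györfi and van der Meulen [3] fill such regions with a reference density. Let $X_1,\dots,X_n$ be independent observations in $\mathbb R^d$ with unknown density $f$ and distribution $\mu$.

- Take a density $g$, with distribution $\nu_g$.
- Take a partition $P$ into $\ell\ge2$ cells of $\nu_g$-measure $1/\ell$, and put $\theta=(g,P)$.
- With $N(x)$ the number of observations in the cell $A(x)$ containing $x$, set
$$f_{n,\theta}(x)=\frac{N(x)+1}{n/\ell+1}\,g(x).$$

For a fixed univariate reference, Berlinet and Brunel [4] show that likelihood cross-validation chooses the partition in an asymptotically optimal way. Berlinet, Biau and Rouvière [1] choose $g$ and $P$ together by the combinatorial method of Devroye and Lugosi [5]. Their $L_1$ bound has leading constant three, whatever the references, and they leave open whether the method extends to divergences. For general families of candidates, three is optimal in $L_1$ (Bousquet, Kane and Moran [6]).

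Our question is: *for a given class $\mathcal G$ of references, what factor must be lost in Kullback-Leibler divergence because the reference has to be selected?* The answer is a number $\kappa(\mathcal G)\in[1,\infty]$ determined by the tails of the references. For Gaussian references, choosing the mean costs a factor one, and choosing the variance in $[\sigma_-^2,\sigma_+^2]$ costs exactly $\sigma_+^2/\sigma_-^2$. For the full Gaussian class of [1], no finite factor is possible.

Earlier work treats the two ends of this scale. Selection in Kullback-Leibler loss is possible under bounded likelihood ratios (Baraud [7]) or, for histograms, under moment conditions on $\log f$ (Saumard and Navarro [8]). Hall [9] showed the importance of tails for kernel estimates. Compton *et al.* [10] and Aiyer *et al.* [11] show that no selection guarantee holds uniformly over all families of candidates, and our lower bound borrows the idea of a mass too small to be observed. Progressive mixtures achieve constant one for finite families (Yang [12], Catoni [13]), but they are not modified histograms. We know of no earlier determination of the optimal constant between these extremes.

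Section 2 contains the main results, starting with a Kullback-Leibler version of the combinatorial method. Section 3 computes $\kappa(\mathcal G)$ in examples, and Section 4 contains the proofs.

## 2 Automatic parameter selection

All references are positive and finite on a common set $\mathcal X$, and all densities vanish outside $\mathcal X$. As usual, suprema and selections are assumed measurable. We write
$$D_\alpha(q'\|q)=\frac1{\alpha-1}\log\int (q')^{\alpha}q^{1-\alpha}$$
for the Rényi divergence, which is nondecreasing in $\alpha$, and $c^*=c/(c-1)$ for $c>1$. For a set $F$ and a function $s\ge0$, Jensen's inequality gives
$$\int_F\log\frac sf\,d\mu\le\mu(F)\log\frac{\int s}{\mu(F)}.\tag{1}$$
Taking $F=\mathcal X$ and $s=(q')^\alpha q^{1-\alpha}$ yields the known inequalities (see van Erven and Harremoës [14])
$$D(f\|q)\le c\,D(f\|q')+D_{c^*}(q'\|q),\qquad D_{1/2}(q'\|q)\le D(f\|q)+D(f\|q').\tag{2}$$

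### 2.1 A combinatorial method for the Kullback-Leibler divergence

In this paragraph $\{q_\theta:\theta\in\Theta\}$ is any family of densities, positive on $\mathcal X$ and computed from $X_1,\dots,X_{n-m}$. Let $\mu_m$ be the empirical measure of the other $m$ observations. We enlarge the Yatracos class to
$$\mathcal B=\big\{\{x:q_\theta(x)>t\,q_{\theta'}(x)\}:\ t>0,\ \theta,\theta'\in\Theta\big\}.$$
Let $S$ be a nonrandom upper bound on the shatter coefficient $\mathbf S_{\mathcal B}(2m)$, the largest number of subsets that $\mathcal B$ picks out of $2m$ points. For $0<\varepsilon\le1/8$ and $0<\delta<1$, put
$$a=\frac{5\log(8S/\delta)}{\varepsilon m},\qquad b=\frac a\varepsilon .$$
With $u=\log(q_{\theta'}/q_\theta)$, define
$$T(\theta,\theta')=\int_0^\infty\Big[\big(\mu_m(u>t)-b\big)_+-\big(\mu_m(u<-t)-a\big)_+\Big]dt,\qquad\Delta_\theta=\sup_{\theta'}T(\theta,\theta').$$
Up to rounding, $T$ is the validation mean of $u$ after the $bm$ largest positive terms and the $am$ most negative terms have been set to zero. The selected estimate is $f_n=q_{\hat\theta}$, where $\Delta_{\hat\theta}\le\inf_\theta\Delta_\theta+1/n$.

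The min-max form of this rule comes from Baraud, Birgé and Sart [15]; see also Compton and Li [16] for minimum distance estimates in Hellinger loss. Censored likelihood ratios go back to Huber [17], and trimmed means are studied by Lugosi and Mendelson [18]. The unequal trimming levels are what allow us to obtain a sharp constant.

**Theorem 2.1** *Assume $b\le1/3$, and let $f$ be any density. With probability at least $1-\delta$, for every $\theta$ with $D(f\|q_\theta)<\infty$ there is a set $F$ with $\mu(F)\le2b$ such that*
$$\int_{F^c}f\log\frac f{f_n}\le\int_{F^c}f\log\frac f{q_\theta}+40\,\varepsilon D(f\|q_\theta)+34\,a\log\frac ea.\tag{3}$$
*Consequently, for every $c>1$,*
$$D(f\|f_n)\le(c+40\varepsilon)D(f\|q_\theta)+2b\,D_{c^*}(q_\theta\|f_n)+5cb\log\frac ea.\tag{4}$$

Thus, outside a set of probability of order $\log(S/\delta)/(\varepsilon^2m)$, a constant close to one is always available. No assumption is made on $f$ or on the size of the likelihood ratios.

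### 2.2 Selecting a modified histogram

From now on $\Theta$ is a set of pairs $(g,P)$ as in the Introduction, with $g$ in a fixed class $\mathcal G$ and at most $r=r(n)\le n$ cells. We take $q_\theta=f_{n-m,\theta}$, and the benchmark is
$$R_n(f)=\inf_{\theta\in\Theta}\mathbf E\,D(f\|f_{n,\theta}).$$
As in [1], let
$$\mathcal D=\big\{\{(x,z)\in\mathbb R^d\times(0,\infty):t\,z\,g(x)>g'(x)\}:\ t>0,\ g,g'\in\mathcal G\big\}.$$
Following Lugosi and Nobel [19], let $\Pi(j)$ be the largest number of ways in which the partitions occurring in $\Theta$ divide $j$ points. We will see that one may take
$$S=\Pi(n+m)^2\,\mathbf S_{\mathcal D}(2m).\tag{5}$$
With $\inf\emptyset=\infty$, define
$$\kappa(g,g')=\inf\{c>1:D_{c^*}(g'\|g)<\infty\},\qquad\kappa(\mathcal G)=\sup_{g,g'\in\mathcal G}\kappa(g,g').$$
We call $\mathcal G$ *regular* if the following two conditions hold.

- **(R1)** For every $c>\kappa(\mathcal G)$ there is $B<\infty$ such that $D_{c^*}(g'\|g)\le B\big(1+D_{1/2}(g'\|g)\big)$ for all $g,g'\in\mathcal G$.
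- **(R2)** For every $g_0\in\mathcal G$ and $\alpha>1$, the map $g\mapsto D_\alpha(g\|g_0)$ is bounded on an $L_1$ neighbourhood of $g_0$ in $\mathcal G$.

We call $\mathcal G$ *bounded* if $D_{1/2}$ is bounded on $\mathcal G^2$. Every finite class is regular and bounded. Section 3 shows that every class of Gaussian densities is regular.

**Theorem 2.2** *Let $c$ and $B$ be as in* (R1)*, and assume $b\le1/3$ and $2bB<1$. For every density $f$, with probability at least $1-\delta$,*
$$(1-2bB)\,D(f\|f_n)\le(c+40\varepsilon+2bB)\inf_{\theta\in\Theta}D(f\|f_{n-m,\theta})+9(B+c)\,b\log n .$$

**Corollary 2.1** *Let $\mathcal G$ be regular. Choose*
$$m=\lceil n/\log n\rceil,\qquad\varepsilon=1/\log n,\qquad\delta=1/n,$$
*and assume that $\rho_n=n^{-1}\log(nS)\log^4n\to0$. For every $c>\kappa(\mathcal G)$, the following statements hold as $n\to\infty$, uniformly over all densities $f$.*

*(i) If $\mathcal G$ is bounded, then*
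$$\mathbf E\,D(f\|f_n)\le c\,R_n(f)+\mathrm O(\rho_n).$$

*(ii) If $r/n\to0$, then $D(f\|f_n)\le c\,R_n(f)+\mathrm O\big(\rho_n+\sqrt{r/n}\big)$ with probability tending to one.*

The rule uses neither $\kappa(\mathcal G)$ nor $B$. Moreover, the comparison with estimates built on all $n$ observations needs no lower bound on the cell probabilities, unlike Theorem 2.2 of [1].

### 2.3 Optimality of the constant

Call a density *admissible* if it equals $wg$, where $(g,P)\in\Theta$ and $w$ is constant on the cells of $P$. Note that $w\le r$. A *selection rule* is any sequence of estimates, possibly randomized, with admissible values. In particular, a rule may choose the weights $w$ freely.

Write $\bar f_\theta(x)=\ell\,\mu(A(x))\,g(x)$. We use two conditions, which both partition models of [1] satisfy.

- **(P1)** $\Pi(r)\le C_0^{\,r}$ for a constant $C_0$ independent of $n$.
- **(P2)** For every $g\in\mathcal G$ there are parameters $\theta_n(g)=(g,P_n(g))\in\Theta$ such that $\operatorname{Card}P_n(g)/r\to1$ and $\bar f_{\theta_n(g)}\to f$ in $L_1$ for every density $f$.

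**Theorem 2.3** *Let $\mathcal G$ be regular, with $\mathbf S_{\mathcal D}$ polynomially bounded. Assume* (P1)*,* (P2)*, $r\to\infty$ and $r/n\to0$. Let $1\le c<\kappa(\mathcal G)$ and $\zeta_n\to0$. For every selection rule $(f_n)$ there is a density $f$ with $R_n(f)\to0$ such that each of the inequalities*
$$\mathbf E\,D(f\|f_n)>c\,R_n(f)+\zeta_n,\qquad\mathbf P\big\{D(f\|f_n)>c\,R_n(f)+\zeta_n\big\}>\frac13$$
*holds for infinitely many $n$.*

Hiding mass in the tails is not enough to prove this. A rule could always take the heaviest-tailed reference and rely on the partition to correct it elsewhere. Lemma 4.2 excludes this strategy by using the equiprobability of the cells.

Corollary 2.1 and Theorem 2.3 identify $\kappa(\mathcal G)$ as the infimum of the achievable constants $c\ge1$. We make no claim about $c=\kappa(\mathcal G)$ itself, or about the optimality of the logarithmic factors.

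## 3 Examples

### 3.1 Univariate modified histograms

Let $d=1$, and let $\Theta$ contain, for every $g\in\mathcal G$ and $2\le\ell\le r$, the partition defined by the quantiles of $g$ of orders $i/\ell$. The cells are intervals, so $\Pi(j)\le\min(2^j,j^r)$ and (P1) holds. Condition (P2) holds with $\ell=r\to\infty$, since the quantile transform reduces it to $L_1$ convergence of averages over regular partitions of $[0,1]$.

**Finite classes.** Here $\Pi(j)\le r\operatorname{Card}\mathcal G$ and $\mathbf S_{\mathcal D}(j)\le(j+1)(\operatorname{Card}\mathcal G)^2$, so $\rho_n=\mathrm O(\log^5n/n)$. For Student references, whatever their locations and scales, $\kappa(\mathcal G)$ is the ratio of the largest to the smallest number of degrees of freedom. If $\mathcal G$ contains a Gaussian and a Gumbel density, then $\kappa(\mathcal G)=\infty$.

**Exponential families.** Let $g_\xi=\chi\,e^{\langle\xi,\psi\rangle-\Lambda(\xi)}$ be a minimal $k$-parameter family, and let $\xi$ range over a compact subset $\Xi$ of the interior of the convex set $\mathcal N=\{\Lambda<\infty\}$. We have
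$$(\alpha-1)D_\alpha(g_{\xi'}\|g_\xi)=\Lambda\big(\xi+\alpha(\xi'-\xi)\big)-\alpha\Lambda(\xi')+(\alpha-1)\Lambda(\xi).$$
If the ray from $\xi$ through $\xi'$ leaves $\mathcal N$ at $\bar\xi$, it follows that
$$\kappa(g_\xi,g_{\xi'})=\frac{|\xi-\bar\xi|}{|\xi'-\bar\xi|}.$$
If the ray never leaves $\mathcal N$, the value is one. The logarithm of this ratio is the Funk distance of convex geometry, so *$\log\kappa(\mathcal G)$ is the Funk diameter of $\Xi$ in $\mathcal N$*. For gamma references with shapes $s$ and rates $\lambda$, for instance,
$$\kappa(\mathcal G)=\max\big(s_{\max}/s_{\min},\ \lambda_{\max}/\lambda_{\min}\big).$$

For $c>\kappa(\mathcal G)$, the points $\xi+c^*(\xi'-\xi)$ form a compact subset of the interior of $\mathcal N$, where $\Lambda$ is continuous. This gives (R1) and boundedness. On $\Xi$, convergence in $L_1$ implies convergence of the parameters, which gives (R2). Finally $\mathbf S_{\mathcal D}(j)\le(j+1)^{k+2}$ by [1, Section 3.1], so $\rho_n=\mathrm O(r\log^5n/n)$.

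### 3.2 Multivariate modified histograms

Let $\mathcal G$ be any class of nondegenerate Gaussian densities $g_{v,\Sigma}$ on $\mathbb R^d$. As in [1], the partitions are the images under $x\mapsto\Sigma^{1/2}x+v$ of the standard normal quantile grids with $\ell_1\times\dots\times\ell_d\le r$ cells.

Put $\Sigma_\alpha=\alpha\Sigma+(1-\alpha)\Sigma'$. Gaussian integration gives
$$D_\alpha(g_{v',\Sigma'}\|g_{v,\Sigma})=\frac\alpha2(v'-v)^T\Sigma_\alpha^{-1}(v'-v)-\frac1{2(\alpha-1)}\log\frac{\det\Sigma_\alpha}{(\det\Sigma)^\alpha(\det\Sigma')^{1-\alpha}}$$
when $\Sigma_\alpha$ is positive definite, and $+\infty$ otherwise. Since $\Sigma_{c^*}=(c\Sigma-\Sigma')/(c-1)$,
$$\kappa(\mathcal G)=\sup_{\Sigma,\Sigma'}\lambda_{\max}(\Sigma^{-1}\Sigma').$$

To check (R1), let $c>\kappa=\kappa(\mathcal G)$. The logarithmic term depends only on the eigenvalues of $\Sigma^{-1}\Sigma'$, which lie in $[1/\kappa,\kappa]$, so it is bounded. The quadratic term of order $c^*$ is at most a constant times that of order $1/2$, because $\Sigma_{c^*}\succeq\frac{c-\kappa}{c-1}\Sigma$ and $\Sigma_{1/2}\preceq\kappa\Sigma$. Condition (R2) follows by continuity. The class is bounded if its parameters stay in a compact set.

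In each direction, the grid position of a point $x$ is determined by $\ell_i$ and by comparing an affine function of $x$ with fewer than $r$ quantiles. Sauer's lemma for halfspaces of $\mathbb R^{d+1}$ therefore gives $\Pi(j)\le[r(jr+1)^{d+2}]^d$. Also $\mathbf S_{\mathcal D}(j)\le(j+1)^{d(d+3)/2+2}$ by [1, Section 3.2]. Hence (P1) holds and
$$\rho_n=\mathrm O(d^2\log^5n/n),$$
whatever the value of $r\le n$. Condition (P2) holds with $\ell_i=\lfloor r^{1/d}\rfloor$.

## 4 Proofs

### 4.1 Proof of Theorem 2.1

We work conditionally on $X_1,\dots,X_{n-m}$. Put $\eta=4\log(8S/\delta)/m$. The relative deviation inequalities of Vapnik and Chervonenkis (see [20, Theorem 5.1]) state that, with probability at least $1-\delta$,
$$|\mu_m(A)-\mu(A)|\le\sqrt{\eta\max(\mu_m(A),\mu(A))}\qquad\text{for all }A\in\mathcal B.$$
We stay on this event. The left side is then at most $\eta+\sqrt{\eta\mu(A)}\le s\mu(A)+5\eta/(4s)$ for every $s\in(0,1]$. Define
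$$\varepsilon_t=\varepsilon\min(t,1),\qquad e(t)=\min(1,a/t)\mathbf 1_{[t<1]},\qquad\bar a=\int_0^\infty e(t)\,dt=a\log(e/a).$$
Since $a\le1/24$, we have $\bar a\ge4a$. Taking $s=\varepsilon_t$ gives
$$|\mu_m(A)-\mu(A)|\le\varepsilon_t\,\mu(A)+a+e(t),\qquad A\in\mathcal B,\ t>0.\tag{6}$$

Let $H(x)=\int_0^{|x|}\min(t,1)\,dt$ and $\varphi(x)=e^{-x}-1+x$. Comparing derivatives shows that $H\le2\varphi$. As $H$ is even and convex, with $H(2x)\le4H(x)$,
$$H(x-y)\le4\varphi(x)+4\varphi(y).\tag{7}$$
Write $L_\theta=\log(f/q_\theta)$, $K(\theta)=D(f\|q_\theta)$ and $K=\inf_\theta K(\theta)$. We may assume $K<\infty$. Note that $\int e^{-L_\theta}d\mu\le1$, so $\int\varphi(L_\theta)\,d\mu\le K(\theta)$.

**Step 1: some candidate has a small $\Delta$.** We use a near minimizer of a truncated divergence. Let
$$\tau=\log(e/a)+2K/b,\qquad M_\theta=\min(L_\theta,\tau),\qquad\tilde K(\theta)=\int M_\theta\,d\mu+e^{-\tau}.$$
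Since $\int e^{-M_\theta}d\mu\le1+e^{-\tau}$, we have $\int\varphi(M_\theta)\,d\mu\le\tilde K(\theta)$. Moreover $\tilde K=\inf_\theta\tilde K(\theta)\le K+a/2$.

Choose $\bar\theta$ with $\tilde K(\bar\theta)\le\tilde K+a/2$, and let $E=\{L_{\bar\theta}>\tau\}$. Then
$$\mu(E)\le\frac{\tilde K(\bar\theta)}{\varphi(\tau)}\le\frac{K+a}{1+2K/b}\le\frac b2.$$
Fix $\theta'$, and put $u=L_{\bar\theta}-L_{\theta'}$ and $v=M_{\bar\theta}-M_{\theta'}$. We have $u\le v$ outside $E$ and $v\ge0$ on $E$. Hence, for $t>0$,
$$\mu(u>t)\le\mu(v>t)+b/2,\qquad\mu(u<-t)\ge\mu(v<-t).$$
Markov's inequality also gives $\mu(v<-t)\le\mu(L_{\bar\theta}<\tau-t)\le e^{\tau-t}$. Using (6) and $(1+\varepsilon)b/2+a\le b$, we obtain
$$\begin{aligned}\big(\mu_m(u>t)-b\big)_+&\le(1+\varepsilon_t)\,\mu(v>t)+e(t),\\ \big(\mu_m(u<-t)-a\big)_+&\ge(1-\varepsilon_t)\,\mu(v<-t)-\min(2a,e^{\tau-t})-e(t).\end{aligned}$$
The minimum has integral at most $2a\tau+2\bar a=4\varepsilon K+4\bar a$. Therefore
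$$T(\bar\theta,\theta')\le\int\big(v+\varepsilon H(v)\big)d\mu+4\varepsilon K+6\bar a.$$
By (7), the last integral is at most
$$(1+4\varepsilon)\tilde K(\bar\theta)-(1-4\varepsilon)\tilde K(\theta')\le8\varepsilon\tilde K+3a/4\le8\varepsilon K+2a.$$
This holds for every $\theta'$. Since $1/n\le a$,
$$\Delta_{\hat\theta}\le12\varepsilon K+7\bar a.\tag{8}$$

**Step 2: proof of (3).** Fix $\theta$ with $K(\theta)<\infty$, and now put $u=L_{\hat\theta}-L_\theta$. As $\mu$ has no atoms, there is a set $F\subset\{u>0\}$ of measure $\min(2b,\mu(u>0))$ on which $u$ takes its largest values. Thus $\mu(\{u>t\}\setminus F)=(\mu(u>t)-2b)_+$ for all $t>0$.

Outside $F$, the function $u$ is essentially bounded above. Its negative part is at most $(L_{\hat\theta})_-+(L_\theta)_+$, which is integrable. Hence $J=\int_{F^c}u\,d\mu$ is finite. By (6) and $a+b\le2b(1-\varepsilon)$,
$$\begin{aligned}\big(\mu_m(u>t)-b\big)_+&\ge(1-\varepsilon_t)\,\mu(\{u>t\}\setminus F)-e(t),\\ \big(\mu_m(u<-t)-a\big)_+&\le(1+\varepsilon_t)\,\mu(u<-t)+e(t).\end{aligned}$$
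Integrating and using (8), we get
$$J-\varepsilon\int_{F^c}H(u)\,d\mu\le T(\hat\theta,\theta)+2\bar a\le12\varepsilon K(\theta)+9\bar a.\tag{9}$$
Next, (1) and the bound $\mu(F)\log(e/\mu(F))\le2b\log(e/a)=2\bar a/\varepsilon$ give
$$\int_{F^c}\varphi(L_{\hat\theta})\,d\mu\le\mu(F)+J+K(\theta)-\int_FL_\theta\,d\mu\le J+K(\theta)+2\bar a/\varepsilon.$$
By (7), it follows that $\varepsilon\int_{F^c}H(u)\,d\mu\le4\varepsilon J+8\varepsilon K(\theta)+8\bar a$. Inserting this in (9) yields $(1-4\varepsilon)J\le20\varepsilon K(\theta)+17\bar a$, which implies (3).

**Step 3: proof of (4).** Apply (1) to $s=q_\theta^{c^*}f_n^{1-c^*}$, for which $\log(s/f)=u/(c-1)-L_\theta$. We find
$$\int_Fu\,d\mu\le\mu(F)D_{c^*}(q_\theta\|f_n)+(c-1)\Big[\int_FL_\theta\,d\mu+\mu(F)\log\frac1{\mu(F)}\Big].$$
From $L_\theta\ge1-e^{-L_\theta}$ we get $\int_{F^c}L_\theta\,d\mu\ge-\mu(F)$. So the bracket is at most $K(\theta)+2b\log(e/a)$. Since $D(f\|f_n)=K(\theta)+J+\int_Fu\,d\mu$ and $2(c-1)b+34a\le5cb$, inequality (4) follows. ■

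### 4.2 Proof of Theorem 2.2

We first justify (5), adapting the counting argument of [1]. Fix $2m$ points $y_i$. A pair $(P,P')$ divides these points and the $n-m$ training points in at most $\Pi(n+m)^2$ ways. Each way determines the two cell counts $N(y_i)$ and $N'(y_i)$, hence $z_i=(N(y_i)+1)/(N'(y_i)+1)$. The inequality $q_\theta(y_i)>t\,q_{\theta'}(y_i)$ then reads $t'z_ig(y_i)>g'(y_i)$, with $t'$ independent of $i$. This leaves at most $\mathbf S_{\mathcal D}(2m)$ possibilities.

Let $\hat g$ be the selected reference, and let $\theta=(g,P)$ satisfy $K(\theta)<\infty$. Each candidate lies between $1/n$ and $n$ times its reference, so
$$D_{c^*}(q_\theta\|f_n)\le D_{c^*}(g\|\hat g)+(c+1)\log n.\tag{10}$$
In particular $K(\hat\theta)<\infty$ by (2). By (R1) and (2),
$$D_{c^*}(g\|\hat g)\le B\big(1+K(\theta)+K(\hat\theta)+2\log n\big).$$
Substitute these bounds in (4), use $1\le\log(e/a)\le\log n$, and move the term $2bBK(\hat\theta)$ to the left. ■

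### 4.3 Proof of Corollary 2.1

Fix $\theta$. Let $p_i$ be the probabilities of its cells and $N_i$ their counts in a sample of size $k$. Then
$$D(f\|f_{k,\theta})=D(f\|\bar f_\theta)+\sum_{i=1}^\ell p_i\log\frac{(k+\ell)p_i}{N_i+1}.\tag{11}$$
The sum is nonnegative. Denote its expectation by $V_k$. The binomial bound $p_i\mathbf E\{1/(N_i+1)\}\le1/(k+1)$ and Jensen's inequality give
$$V_k\le\log\frac{k+\ell}{k+1}\le\frac\ell k.\tag{12}$$

**Lemma 4.1** *There is a universal constant $C$ such that, for all $f$, $2\le\ell\le n$ and $m\le n/2$,*
$$\mathbf E\,D(f\|f_{n-m,\theta})\le(1+Cm/n)\,\mathbf E\,D(f\|f_{n,\theta}).$$

**Proof of Lemma 4.1** Adding one observation gives
$$V_k-V_{k+1}=\sum_ip_i^2\,\mathbf E\log\Big(1+\frac1{N_i+1}\Big)-\log\Big(1+\frac1{k+\ell}\Big)\le\frac1{k+1}-\frac1{k+\ell+1}.$$
Hence $V_{n-m}\le V_n+4m\ell/n^2$. It remains to bound $V_n$ from below by a multiple of $\ell/n$. Comparison with the Hellinger distance gives
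$$V_n\ge\sum_i\mathbf E\Big(\sqrt{p_i}-\sqrt{(N_i+1)/(n+\ell)}\Big)^2.$$
If $p_i\le1/(4n)$, the $i$th term is at least $(2^{-1/2}-2^{-1})^2/n$.

Suppose that $1/(4n)<p_i\le1/2$, and put $v=np_i(1-p_i)\ge1/8$. The fourth central moment of $N_i$ is at most $v+3v^2$, so Hölder's inequality gives $(\mathbf E|N_i-np_i|)^2\ge v/11$. If $N_i'$ is an independent copy of $N_i$, the Cauchy-Schwarz inequality yields
$$\operatorname{Var}\sqrt{N_i+1}\ge\frac{(\mathbf E|N_i-N_i'|)^2}{8(np_i+1)}\ge\frac{v/11}{80v}.$$
The $i$th term is then at least $1/(1760n)$. At least $\ell/2$ cells have $p_i\le1/2$, so $V_n\ge\ell/(3520n)$. ■

Now apply Theorem 2.2 with a constant $c'\in(\kappa(\mathcal G),c)$, noting that $b\log n=\mathrm O(\rho_n)$. If $\mathcal G$ is bounded, (R1), (2) and (10) show that $D(f\|f_n)\le c'\inf_\theta K(\theta)+\mathrm O(\log n)$ for every sample. The exceptional event thus adds only $\mathrm O(\log n/n)$ to the expectation, and Lemma 4.1 gives (i).

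For (ii), take a nonrandom $\theta$ whose risk is within $1/n$ of $R_n(f)$. By (11), (12) and Markov's inequality, $K(\theta)\le R_n(f)+1/n+\sqrt{r/n}$ with probability at least $1-2\sqrt{r/n}$. ■

### 4.4 Proof of Theorem 2.3

The following lemma shows that a slight perturbation of the target forces the choice of the reference.

**Lemma 4.2** *Under the assumptions of Theorem 2.3, let $g_0\in\mathcal G$, let $0<\beta\le\gamma<1$, and let $f$ be a density with $\|f-g_0\|_1\le\gamma$. There is $\eta_0>0$ such that, for all large $n$, some density $f^\circ$ has the following properties.*

*(a) It is the product of $f$ and a function which is constant on the cells of $P_n(g_0)$ and has values in $[e^{-\beta},e^\beta]$.*

*(b) Every admissible $wg$ with $\|wg-f^\circ\|_1\le\eta_0$ satisfies $\|g-g_0\|_1\le18\gamma$.*

**Proof of Lemma 4.2** Write $P_n(g_0)=\{A_1,\dots,A_{\ell_0}\}$. Draw independently $Y_i$ from $\nu_{g_0}(\cdot\,|A_i)$ and $U_i$ uniformly from $[0,\beta]$. Put
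$$f^\circ=Z^{-1}f\sum_ie^{U_i}\mathbf 1_{A_i},$$
where $Z$ is the normalizing constant. Then (a) holds. Choose $s\in(0,\beta/6)$ with $(4C_0)^2(6s/\beta)^\gamma\le1/2$, and set $\eta_0=\gamma(1-e^{-s})/6$.

Given an admissible $wg$ with partition $P$, call $x\in\mathcal X$ *good* if
$$f(x)\ge g_0(x)/2,\qquad\big|\log(wg/f^\circ)(x)\big|\le s,\qquad g(x)\le e^rg_0(x).$$
Since $w\le r$, good points satisfy $|\log(g/g_0)|\le r$ for large $n$. Call $i$ a *repeat* if $Y_i$ is good and shares its cell of $P$ with a good $Y_j$, $j<i$. We claim that, with probability tending to one, no admissible density has $\gamma\ell_0$ repeats or more.

Record the set of good indices, the partition of the $Y_i$ induced by $P$, and the integers $k_i=\lceil s^{-1}\log(g/g_0)(Y_i)\rceil$ for good $i$. These integers are determined by the trace of one set of $\mathcal D$ on the points $(Y_i,e^{-ks})$, $|k|\le\lceil r/s\rceil$. Given the $Y_i$, the record therefore belongs to a list which does not depend on the $U_i$. For large $n$, its length is at most
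$$2^r\,\Pi(r)\,\mathbf S_{\mathcal D}\big(r(2\lceil r/s\rceil+1)\big)\le(4C_0)^{2\ell_0}.$$
A record determines its repeats $i$ and, for each of them, the first good index $j<i$ in the same cell. As $w(Y_i)=w(Y_j)$, the record can occur only if
$$\Big|U_i-U_j-s(k_i-k_j)-\log\frac{g_0}f(Y_i)+\log\frac{g_0}f(Y_j)\Big|\le3s$$
for every repeat $i$. Given the $Y$'s and $U_1,\dots,U_{i-1}$, this has probability at most $6s/\beta$. By the union bound, some admissible density has at least $\gamma\ell_0$ repeats with probability at most $2^{-\ell_0}$, which proves the claim. We now fix values of the $U_i$ for which this event has conditional probability at most $\gamma$.

Let $\|wg-f^\circ\|_1\le\eta_0$. The first condition of goodness fails on a set of $\nu_{g_0}$-measure at most $\gamma$, and the third on a set of measure at most $e^{-r}\le\gamma$. Where the first holds and the second fails, we have $|wg-f^\circ|\ge(1-e^{-s})g_0/(2e)$, so this set also has measure at most $\gamma$.

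For $A\in P$, let $N_A$ be the number of $Y_i$ in $A$. The sum $\sum_A(N_A-1)_+$ is at most the number of points that are not good plus the number of repeats. Its expectation is therefore at most $3\gamma\ell_0+2\gamma\ell_0$. Since $\mathbf EN_A=\ell_0\nu_{g_0}(A)$, Jensen's inequality gives
$$\sum_{A\in P}\big(\nu_{g_0}(A)-1/\ell_0\big)_+\le5\gamma.$$
The cells of $P$ are equiprobable, so $\nu_g(A)\ge1/r$. As $r/\ell_0\le1+\gamma$ for large $n$,
$$\sum_{A\in P}|\nu_{g_0}(A)-\nu_g(A)|=2\sum_{A\in P}\big(\nu_{g_0}(A)-\nu_g(A)\big)_+\le12\gamma.$$
Finally $\|wg-g_0\|_1\le\eta_0+(e^\beta-1)+\gamma\le3\gamma$, whence
$$\|wg-g\|_1=\sum_{A\in P}\Big|\int_Awg-\nu_g(A)\Big|\le15\gamma.$$
The triangle inequality gives (b). ■

**Step 1: the hidden mass.** Choose $g_0,g_1\in\mathcal G$ and constants $c<c_1<c_2<\kappa(g_0,g_1)$. By (R2) and (2), there are $\gamma\in(0,1)$ and $B'<\infty$ such that, for all densities $h$,
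$$D(h\|g_0)\le(c_2/c_1)D(h\|g)+B'\qquad\text{whenever }g\in\mathcal G,\ \|g-g_0\|_1\le18\gamma.\tag{13}$$
Define the densities
$$h_k=Z_k^{-1}\,g_1^{c_2^*}g_0^{1-c_2^*}\,\mathbf 1_{[|\log(g_1/g_0)|\le k]}.$$
Since $c_2<\kappa(g_0,g_1)$, we have $Z_k\to\infty$. Direct computation gives
$$d_k:=D(h_k\|g_0)=c_2D(h_k\|g_1)+(c_2-1)\log Z_k<\infty.$$
Thus $d_k\to\infty$, and $D(h_k\|g_1)\le d_k/c_2$ for large $k$.

**Step 2: reduction to a local statement.** Let $\mathcal M$ be the set of densities with $\|f-g_0\|_1<\gamma$ and $D(f\|g_0)+D(f\|g_1)<\infty$. It contains normalized restrictions of $g_0$ to $\{g_0\le kg_1\}$ for large $k$. Give it the distance
$$\|f-f'\|_1+\sum_{j=0,1}|D(f\|g_j)-D(f'\|g_j)|.$$
The divergences are lower semicontinuous in $L_1$, so their joint graph is a $G_\delta$ subset of a complete metric space. Hence $\mathcal M$ is a Baire space.

For $j=0,1$, put
$$I_{n,j}(f)=D(f\|\bar f_{\theta_n(g_j)})=D(f\|g_j)-D(\bar f_{\theta_n(g_j)}\|g_j).$$
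The last term is a continuous function of the cell probabilities, so $I_{n,j}$ is continuous on $\mathcal M$. By (P2) and lower semicontinuity, $I_{n,j}(f)\to0$. By (11) and (12),
$$R_n(f)\le\tilde R_n(f):=\min_jI_{n,j}(f)+r/n\longrightarrow0.$$
Fatou's lemma shows that the functions
$$\begin{aligned}\Phi_n(f)&=\mathbf E_fD(f\|f_n)-c\tilde R_n(f)-\zeta_n,\\ \Psi_n(f)&=\mathbf P_f\{D(f\|f_n)>c\tilde R_n(f)+\zeta_n\}-1/3\end{aligned}$$
are lower semicontinuous on $\mathcal M$. It suffices to prove that, for every nonempty open $W\subset\mathcal M$ and all large $n$, each of them is positive somewhere in $W$. Indeed, the open sets $\bigcup_{n\ge N}\{\Phi_n>0\}$ and $\bigcup_{n\ge N}\{\Psi_n>0\}$, $N\ge1$, are then dense, and any point of their intersection proves the theorem.

**Step 3: the local statement.** Fix $f\in W$ and $\sigma>0$ such that all densities within distance $4\sigma$ of $f$ belong to $W$. Put $\omega=(c_1-c)\sigma/(4c_2)$. If $e^{-\beta}f\le f'\le e^\beta f$, then
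$$|D(f'\|g_j)-D(f\|g_j)|\le\beta+(e^\beta-1)\int f\,|\log(f/g_j)|.$$
We can therefore choose $\beta\le\gamma$ so that $2c\beta\le\omega$ and all such densities $f'$ are within distance $\sigma$ of $f$.

Take $\eta_0$ and $f^\circ$ from Lemma 4.2. The densities $f$ and $f^\circ$ have the same conditional laws on the cells of $P_n(g_0)$, so $I_{n,0}(f^\circ)\le e^\beta I_{n,0}(f)\to0$. Moreover, with $\bar f=\bar f_{\theta_n(g_1)}$,
$$I_{n,1}(f^\circ)\le D(f^\circ\|\bar f)\le\beta+e^\beta\int f\log_+(f/\bar f)\le\beta+e^\beta\big(I_{n,1}(f)+\|f-\bar f\|_1\big).$$
Hence $\tilde R_n(f^\circ)\to0$, and $I_{n,1}(f^\circ)+r/n\le2\beta$ for large $n$.

Hold such an $n$ fixed, and put
$$f^{(k)}=(1-\pi_k)f^\circ+\pi_kh_k,\qquad\pi_k=\sigma/d_k\to0.$$
For every density $q$, the divergence $D(f^{(k)}\|q)$ is at most $(1-\pi_k)D(f^\circ\|q)+\pi_kD(h_k\|q)$. It is at least this quantity minus the binary entropy of $\pi_k$. Taking $q=g_0$ and $q=g_1$ shows that $f^{(k)}\in W$ for large $k$ and that
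$$\limsup_{k\to\infty}\tilde R_n(f^{(k)})\le\sigma/c_2+2\beta.\tag{14}$$

Let $\Omega$ be the event $\{\|f_n-f^\circ\|_1\le\eta_0\}$, and let $p=\mathbf P_{f^\circ}(\Omega)=\lim_k\mathbf P_{f^{(k)}}(\Omega)$. On $\Omega$, Lemma 4.2, inequality (13) and the bound $w\le r$ give
$$D(h_k\|f_n)\ge(c_1/c_2)(d_k-B')-\log r.$$
Therefore, uniformly on $\Omega$,
$$D(f^{(k)}\|f_n)\ge\sigma c_1/c_2-\mathrm o(1)\qquad(k\to\infty).\tag{15}$$
Outside $\Omega$, Pinsker's inequality gives $D(f^\circ\|f_n)\ge\eta_0^2/2$.

Set $p_0=(c+c_1)/(2c_1)<1$. If $p\ge p_0$, then (14) and (15) give $\liminf_k\Phi_n(f^{(k)})\ge\omega-\zeta_n$. If $p<p_0$, then
$$\Phi_n(f^\circ)\ge(1-p_0)\eta_0^2/2-c\tilde R_n(f^\circ)-\zeta_n.$$
Both bounds are positive for large $n$. Likewise, for large $n$, we have $\liminf_k\Psi_n(f^{(k)})\ge1/6$ if $p\ge1/2$, and $\Psi_n(f^\circ)\ge1/6$ if $p<1/2$. This proves the local statement, and with it the theorem. ■

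## References

[1] Berlinet, A., Biau, G. and Rouvière, L., 2005, Parameter selection in modified histogram estimates. *Statistics*, **39**, 91–105.

[2] Barron, A. R., 1988, The convergence in information of probability density estimators. *IEEE International Symposium on Information Theory*, Kobe.

[3] Barron, A. R., Györfi, L. and van der Meulen, E. C., 1992, Distribution estimation consistent in total variation and in two types of information divergence. *IEEE Transactions on Information Theory*, **38**, 1437–1454.

[4] Berlinet, A. and Brunel, E., 2004, Cross-validated density estimates based on Kullback-Leibler information. *Journal of Nonparametric Statistics*, **16**, 493–513.

[5] Devroye, L. and Lugosi, G., 2001, *Combinatorial Methods in Density Estimation*. Springer, New York.

[6] Bousquet, O., Kane, D. and Moran, S., 2019, The optimal approximation factor in density estimation. arXiv:1902.05876.

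[7] Baraud, Y., 2021, Tests and estimation strategies associated to some loss functions. arXiv:2003.12544.

[8] Saumard, A. and Navarro, F., 2018, Finite sample improvement of Akaike's information criterion. arXiv:1803.02078.

[9] Hall, P., 1987, On Kullback-Leibler loss and density estimation. *The Annals of Statistics*, **15**, 1491–1519.

[10] Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N., 2026, Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

[11] Aiyer, S., Mansour, Y., Moran, S. and Shao, H., 2026, A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.

[12] Yang, Y., 2000, Mixing strategies for density estimation. *The Annals of Statistics*, **28**, 75–87.

[13] Catoni, O., 2004, *Statistical Learning Theory and Stochastic Optimization*. Springer, Berlin.

[14] van Erven, T. and Harremoës, P., 2014, Rényi divergence and Kullback-Leibler divergence. *IEEE Transactions on Information Theory*, **60**, 3797–3820.

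[15] Baraud, Y., Birgé, L. and Sart, M., 2017, A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, **207**, 425–517.

[16] Compton, S. and Li, J., 2026, Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

[17] Huber, P. J., 1965, A robust version of the probability ratio test. *The Annals of Mathematical Statistics*, **36**, 1753–1758.

[18] Lugosi, G. and Mendelson, S., 2021, Robust multivariate mean estimation: the optimality of trimmed mean. *The Annals of Statistics*, **49**, 393–410.

[19] Lugosi, G. and Nobel, A., 1996, Consistency of data-driven histogram methods for density estimation and classification. *The Annals of Statistics*, **24**, 687–706.

[20] Boucheron, S., Bousquet, O. and Lugosi, G., 2005, Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, **9**, 323–375.
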